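\documentclass[10pt]{article}

\usepackage[margin = 1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}

\title{On the network coloring game: Disjoint cliques are asymptotically the slowest graphs for the Frugal strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the network coloring game, the vertices of a graph with $n$ vertices and maximum degree $\Delta$ choose colors in simultaneous rounds, seeing only the colors of their neighbors, until the coloring is proper. Under the Frugal strategy the first colors are uniformly random, and afterwards a player in conflict draws uniformly from her own color and the colors absent from her neighborhood. With at least $\Delta+1$ colors this is known to take $O(\log n)$ rounds. We ask which graphs make the strategy slowest. We show that the expected number of rounds is always at most $\gamma\log\Delta+\log_2(n/\Delta)+O(\log\log n)$, where $\gamma=1/\log(1/\rho)\approx4.403$ and $\rho$ is the positive root of $\rho=1-e^{-2\rho}$. Disjoint cliques with $\Delta+1$ colors attain this bound up to the error term. The same holds, with $\rho=1-1/e$ and $\gamma\approx2.180$, for the classical random color trial algorithm, in which vertices also announce whether they are in conflict.
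\end{abstract}

\noindent\emph{Keywords}: graph coloring; games on graphs; distributed algorithms; convergence time; extremal graphs

\noindent\emph{MSC (2020)}: 05C15; 05C57; 68W15

\section{Related work and main result}

\subsection{Notation}

Graphs are finite and simple, and have at least one edge. We write $[k]=\{1,\ldots,k\}$. For a vertex $v$ of $G=(V,E)$, the set of its neighbors is $\mN(v)$, and $\mN[v]=\mN(v)\cup\{v\}$. The subgraph induced by $S\subseteq V$ is $G[S]$, and $K_m$ is the complete graph on $m$ vertices. Logarithms without a subscript are natural. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\subsection{Related work}

Let $G$ have $n$ vertices and maximum degree $\Delta$. The basic randomized method for coloring $G$ distributively with $\Delta+1$ colors is the \emph{random color trial}, analyzed by Johansson~\cite{Johansson}. Every uncolored vertex tries a random color that no neighbor holds permanently, and keeps it unless a neighbor tries it too. A trial succeeds with probability at least $1/4$ (compare~\cite{BEPS}, and see Lemma~\ref{basic} below), so the expected number of rounds is at most $3.48\log n+O(1)$. Much faster algorithms exist when vertices may exchange longer messages; see, for example,~\cite{CLP,HKNT}.

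Even the random color trial needs some communication, since a vertex must know which of the colors it sees are permanent. Chaudhuri, Chung Graham and Jamall~\cite{CCJ} dispensed with this information at the cost of one more color, and their $O(\log n)$ estimate was sharpened by Pelekis and Schauer~\cite{PelSch}. Fryganiotis, Papavassiliou and Pelekis~\cite{FPP} then removed the extra color by means of the Frugal strategy. These analyses bound the chance that a single vertex resolves its conflict from an arbitrary configuration. They give the right order of magnitude, but they identify neither the leading constant nor the slowest graphs.

More is known when vertices move one at a time. Bertschinger et al.~\cite{Bertschinger} show that uniform recoloring of random conflicting vertices takes $O(n\log\Delta)$ expected steps, an order which the complete graph attains. De Panafieu, Mathieu, Potop-Butucaru and Tixeuil~\cite{PMPT} compute the expected number of steps exactly when a random conflicting vertex moves to a free color, and deduce that the complete graph maximizes it. Their argument depends on each vertex moving at most once, which fails for simultaneous moves. Simultaneous moves on the complete graph itself are the subject of the literature on dispersion games~\cite{AR,GPS}. We are not aware of an earlier determination of the worst-case leading constant over all graphs, either for the Frugal strategy or for the random color trial.

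\subsection{The slowest graphs for the network coloring game: Main result}

The \emph{network coloring game} originates in the experiments of Kearns, Suri and Montfort~\cite{KSM}. The players are the vertices of $G$. In round $t=1,2,\ldots$ each player $v$ picks a color $c_t(v)\in[k]$, and then sees the set $\mC_t(v)=\{c_t(u):u\in\mN(v)\}$. She is \emph{happy} if $c_t(v)\notin\mC_t(v)$, and \emph{unhappy} otherwise. Let $\tau$ be the first round after which everybody is happy. We always assume $k\ge\Delta+1$, and we consider two rules of play. In both, all random choices are made independently, the colors in round $1$ are uniform on $[k]$, and a happy player keeps her color.

\medskip
\textbf{Frugal strategy}. A player $v$ who is unhappy after round $t$ draws her next color uniformly from $\{c_t(v)\}\cup([k]\setminus\mC_t(v))$.

\medskip
\textbf{Trial algorithm}. A player who is unhappy after round $t$ draws her next color uniformly from the colors not held by her happy neighbors.

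\begin{remark}
Under either rule nobody takes the color of a happy neighbor, so happiness is permanent. The Trial algorithm is the random color trial described above. It is not a strategy of the game, because it requires each player to tell her neighbors whether she is happy.
\end{remark}

The known estimate for the Frugal strategy is as follows.

\begin{theorem}[Fryganiotis, Papavassiliou, Pelekis~\cite{FPP}]\label{old}
If $k\ge\Delta+1$ and all players use the Frugal strategy, then $\Exp(\tau)\le\frac2\mu(1+\log n)$, where $\mu=-\log(1-2^{-6}e^{-5})$.
\end{theorem}

Here $2/\mu\approx19000$. To state the sharp bound, let $\rho\approx0.7968$ be the positive root of $\rho=1-e^{-2\rho}$ in the case of the Frugal strategy, and let $\rho=1-1/e$ in the case of the Trial algorithm. Put
\[
\gamma=\frac1{\log(1/\rho)}\approx
\begin{cases}4.403&\text{for the Frugal strategy,}\\2.180&\text{for the Trial algorithm,}\end{cases}
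\qquad\text{and}\qquad
t^*=\gamma\log\Delta+\log_2\frac n\Delta\, .
\]

\begin{theorem}\label{main}
There are absolute constants $C$ and $n_0$ such that the following holds, for each of the two rules, whenever $n\ge n_0$ and $1\le\Delta\le n-1$.
\begin{enumerate}[(i)]
\item For every graph with $n$ vertices and maximum degree $\Delta$, and every $k\ge\Delta+1$,
\[
\Exp(\tau)\le t^*+C\log\log n\quad\text{and}\quad\Prb(\tau>t^*+C\log\log n)\le\frac1{\log n}\, .
\]
\item If $k=\Delta+1$ and the graph consists of $\lfloor n/(\Delta+1)\rfloor$ disjoint copies of $K_{\Delta+1}$, the remaining vertices being isolated, then
\[
\Exp(\tau)\ge t^*-C\log\log n\quad\text{and}\quad\Prb(\tau<t^*-C\log\log n)\le\frac1{\log n}\, .
\]
\end{enumerate}
\end{theorem}

Since $\gamma>1/\log2$, the quantity $t^*$ increases with $\Delta$. The largest expected time over all graphs on $n$ vertices is therefore $\gamma\log n+O(\log\log n)$, and $K_n$ with $n$ colors attains it up to the error term. The theorem also measures what the Frugal strategy loses by not communicating. Its worst-case time exceeds that of the Trial algorithm by a factor tending to about $2.02$ when $\Delta=n^{1-o(1)}$, while the two are asymptotically equal when $\Delta=n^{o(1)}$.

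\begin{remark}
The proof uses the uniformly random first round, and we make no claim about other initial colorings. The constant $C$ that it gives is very large. We do not know whether the error term can be reduced to $O(1)$.
\end{remark}

The proof has two steps, one for each term of $t^*$. In the first we show that the neighborhood of a player evolves like a clique until she has many spare colors, and that soon afterwards she does better than in a clique. After about $\gamma\log\Delta$ rounds this leaves, up to polylogarithmic factors, at most $n/\Delta$ unhappy players, and the graph they induce has polylogarithmic degrees. In the second step we show that no group of unhappy players persists at a slower exponential rate than a single edge with two colors. The main point there is that, from \emph{every} configuration, each component of unhappy players loses a member in the next round with probability at least $1/2$.

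Several ingredients are borrowed. The use of the arithmetic-geometric means inequality over two rounds follows~\cite{CCJ,FPP}. That a sparse neighborhood produces spare colors is a classical idea~\cite{MR}, which was brought to distributed coloring in~\cite{EPS} and combined with an analysis of near-cliques in~\cite{HSS}. Counting connected sets of surviving vertices goes back to Beck~\cite{Beck}; see also~\cite{BEPS}.

\section{Proof of main result}

We treat the two rules together. Let $U_t$ be the set of players who are unhappy after round $t$, with $U_0=V$. For any $v\in V$, let $\mP_t(v)$ be the set of colors not held by a happy neighbor of $v$, and put
\[
d_t(v)=|\mN(v)\cap U_t|\, ,\qquad s_t(v)=|\mP_t(v)|-d_t(v)\, .
\]
We call $s_t(v)$ the \emph{slack} of $v$. For $v\in U_t$, let $\mA_t(v)\subseteq\mP_t(v)$ be the \emph{list} from which she draws $c_{t+1}(v)$, and let $a_t(v)=|\mA_t(v)|$. In particular $\mA_0(v)=[k]$. Finally, let $\pi_t(v)$ be the probability that $v\in U_{t+1}$, given the first $t$ rounds.

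Besides Chernoff's bounds, we use three standard inequalities for independent random variables; see~\cite{BLM}.
\begin{itemize}
\item (McDiarmid) If changing the $i$-th variable changes $Z$ by at most $b_i$, then each of $\Prb(Z-\Exp Z\ge h)$ and $\Prb(Z-\Exp Z\le-h)$ is at most $\exp(-2h^2/\sum_ib_i^2)$.
\item (Efron--Stein) If $Z_i$ does not depend on the $i$-th variable, then $\mathrm{Var}(Z)\le\sum_i\Exp((Z-Z_i)^2)$.
\item (Talagrand) Let $A,B$ be events. Suppose that for each outcome $x\in B$ there is a nonnegative vector $\alpha$ with $\|\alpha\|_2\le1$ such that $\sum_{i:x_i\ne x'_i}\alpha_i\ge h$ for all $x'\in A$. Then $\Prb(A)\Prb(B)\le e^{-h^2/4}$.
\end{itemize}

\begin{lemma}\label{basic}
Let $t\ge0$, and condition on the first $t$ rounds.
\begin{enumerate}[(a)]
\item For all $v$ we have $1\le s_t(v)\le s_{t+1}(v)$. If $v\in U_t$, then $a_t(v)\ge\max\{2,s_t(v)\}$.
\item If $v\in U_t$, then $\pi_t(v)\le d_t(v)/a_t(v)$ and $\pi_t(v)\le1-4^{-d_t(v)/a_t(v)}$.
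\item $\Prb\big(v\in U_{t+1}\text{ and }a_{t+1}(v)<|\mP_t(v)|/8\big)\le e^{-|\mP_t(v)|/32}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $s_0(v)=k-|\mN(v)|\ge1$. A neighbor who becomes happy lowers $d_t(v)$ by one and $|\mP_t(v)|$ by at most one. For $t\ge1$, the list of an unhappy player contains her own color and all colors absent from her neighborhood, of which there are at least $s_t(v)$. This proves (a). The first bound in (b) is a union bound.

Let $B\subseteq\mP_t(v)$ be nonempty. By the arithmetic-geometric means inequality, the expected fraction of $B$ that no neighbor of $v$ chooses in round $t+1$ is
\[
\frac1{|B|}\sum_{i\in B}\ \prod_{\substack{u\in\mN(v)\cap U_t\\ i\in\mA_t(u)}}\Big(1-\frac1{a_t(u)}\Big)\ \ge\prod_{u\in\mN(v)\cap U_t}\Big(1-\frac1{a_t(u)}\Big)^{a_t(u)/|B|}\ \ge\ 4^{-d_t(v)/|B|}\, .
\]
The choice $B=\mA_t(v)$ completes (b). The choice $B=\mP_t(v)$ shows that $|[k]\setminus\mC_{t+1}(v)|$ has mean at least $|\mP_t(v)|/4$. When balls are thrown independently, with arbitrary distributions, the indicators of the empty bins are negatively associated, and their sum obeys Chernoff's bounds~\cite{DR}. This gives (c).
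\end{proof}

We now carry out the first step. Up to the end of the proof of Lemma~\ref{first_step}, we assume that $n$ is large and that $\Delta<k<3\Delta$. Set $L=(\log n)^2$. An event holds \emph{with overwhelming probability} if it fails with probability $e^{-\Omega(L)}$; we may intersect polynomially many such events.

For $u\in\mN[v]$ define
\[
\delta_v(u)=k-|\mN[u]\cap\mN[v]|\, ,\qquad\zeta(v)=2\big(k-|\mN[v]|\big)+\frac{2\bar e(v)}k\, ,
\]
where $\bar e(v)$ is the number of non-adjacent pairs in $\mN(v)$. Closed neighborhoods have at most $k$ elements, so
\begin{equation}\label{defect}
|\mN[u]\,\triangle\,\mN[v]|\le2\delta_v(u)\, ,\qquad\delta_v(v)\le\zeta(v)\, ,\qquad\sum_{u\in\mN[v]}\delta_v(u)\le k\zeta(v)\, .
\end{equation}
Thus $\zeta(v)$ measures how far $\mN[v]$ is from being a component isomorphic to $K_k$. The following is a version of the slack lemma of~\cite{MR,EPS}.

\begin{lemma}\label{slack}
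With overwhelming probability, $\zeta(v)=O(s_1(v)+L)$ for all $v\in V$.
\end{lemma}
\begin{proof}
Write $\bar e=\bar e(v)$. Since $s_1(v)\ge k-|\mN[v]|$, it suffices to show that $s_1(v)=\Omega(\bar e/k)$ when $\bar e\ge Lk$. In this case $k\ge2L$. Call a color \emph{repeated} if two happy neighbors of $v$ hold it after round $1$. The slack $s_1(v)$ is at least the number of repeated colors.

Reveal the color classes $1,2,\ldots,\lfloor k/2\rfloor$ in turn. At each step the remaining players join the current class independently, with a common probability in $[1/k,2/k]$. Let $x,y\in\mN(v)$ be non-adjacent remaining players. With probability at least $k^{-2}(1-2/k)^{3k}\ge e^{-7}k^{-2}$, both join and nobody else in $\mN(v)\cup\mN(x)\cup\mN(y)$ does, in which case the color is repeated. These events are disjoint for different pairs. Hence, while at least $\bar e/8$ such pairs remain, each color is repeated with conditional probability at least $e^{-7}\bar e/(8k^2)$.

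The number of pairs that remain at the end has mean at least $\bar e/4$. The color of $x\in\mN(v)$ affects it by at most the number $b_x$ of non-neighbors of $x$ in $\mN(v)\setminus\{x\}$, and $\sum_xb_x^2\le2k\bar e$. By McDiarmid's inequality, it is below $\bar e/8$ with probability at most $e^{-\bar e/(64k)}$. Comparison with a binomial variable of mean $\Omega(\bar e/k)$ finishes the proof.
\end{proof}

A single player may spoil the choices of many neighbors at once. We control this effect through the \emph{load}
\[
\Lambda_t=\max_{v\in V}\sum_{u\in\mN(v)\cap U_t}\frac1{a_t(u)}\, .
\]
Let $b\ge1$ be a constant, to be fixed in Lemma~\ref{first_step}, and put $R=15L^{b+2}$. Until it is fixed, implied constants do not depend on $b$, although the meaning of ``$n$ is large'' does.

\begin{lemma}\label{conc}
Condition on the first $t$ rounds, and suppose that $\Lambda_t\le L^b$. Let $w:V\to[0,1]$ and $W=\sum_{u\in U_t}w(u)$. With overwhelming probability,
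\begin{equation}\label{conc_eq}
\Big|\sum_{u\in U_{t+1}}w(u)-\sum_{u\in U_t}w(u)\pi_t(u)\Big|\le\frac WL+R\, .
\end{equation}
\end{lemma}
\begin{proof}
Assume $W>0$. Let $Z=\sum_{u\in U_{t+1}}w(u)$ and $\sigma^2=14L^bW$. Let $\Omega_0$ be the event that no player shares her new color with more than $6L^b$ neighbors. Given her choice, the number of such neighbors is a sum of independent indicators with mean at most $L^b$. Hence $\Omega_0$ fails with probability at most $n2^{-6L^b}$.

Fix an outcome $x\in\Omega_0$ of round $t+1$, and assign to every $u\in U_{t+1}$ a neighbor $\phi(u)$ of the same color. For $y\in U_t$, let $\alpha_y$ be the sum of $w(u)$ over those $u\in U_{t+1}$ with $y\in\{u,\phi(u)\}$. Then $\sum_y\alpha_y\le2W$ and $\alpha_y\le7L^b$, so $\|\alpha\|_2\le\sigma$. Every outcome $x'$ satisfies $Z(x')\ge Z(x)-\sum_{y:x_y\ne x'_y}\alpha_y$. Talagrand's inequality therefore gives, for all $z$,
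\[
\Prb(Z\le z)\cdot\Prb\big(\Omega_0\cap\{Z\ge z+\sigma\sqrt L\}\big)\le e^{-L/4}\, .
\]
Take first $z$, and then $z+\sigma\sqrt L$, to be a median of $Z$. It follows that $Z$ is within $\sigma\sqrt L$ of this median with overwhelming probability. Since $0\le Z\le n$, the mean is within $\sigma\sqrt L+1$ of it. Finally, $2\sigma\sqrt L+1\le W/L+R$.
\end{proof}

Next we describe the trajectory of a clique. Define
\[
g(x)=\frac1{1-e^{-1/x}}-x\ \text{ for the Frugal strategy},\qquad g(x)=1\ \text{ for the Trial algorithm},
\]
and set
\[
\xi_0=1,\quad\xi_{t+1}=g(\xi_t),\qquad\rho_t=1-e^{-1/\xi_t},\qquad M_0=k,\quad M_{t+1}=\rho_tM_t\, .
\]
We shall see that a large clique has about $M_t$ unhappy players after round $t$, with lists of size about $\xi_tM_t$.

In the Frugal case $g'(x)=(y/\sinh y)^2-1$ with $y=1/(2x)$. Thus $-0.6\le g'\le0$ on $[1/3,2]$. As $g(1/2)<0.66$ and $g(1)>0.58$, the function $g$ maps $[1/2,1]$ into itself, and $\xi_t$ converges geometrically to a fixed point $\xi$. The equation $2\xi(1-e^{-1/\xi})=1$ shows that $1-e^{-1/\xi}=\rho$. For both rules, therefore,
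\[
1-e^{-1}\le\rho_t\le1-e^{-2}\qquad\text{and}\qquad M_t=\Theta(k\rho^t)\, .
\]
Suppose for now that $M_1\ge L^{b+7}$, and let $T$ be the last time with $M_T\ge L^{b+7}$. Then $T=O(\sqrt L)$, and $R=O(M_t/L^5)$ for $t\le T$. We need three definitions.
\begin{itemize}
\item A player $v$ is \emph{tight} at time $t\ge1$ if $s_t(v)\le M_t/L^4$.
\item A player $u\in\mN[v]$ is \emph{regular} for $v$ at time $t$ if $\delta_v(u)\le M_t/L$. Let $S_i(v)$ be the deterministic set of those who first fail to be regular at time $i\ge0$.
\item A time $t$ is \emph{exceptional} for $u$ if $u\in U_t$ and $\pi_t(u)>\rho_t+L^{-1/2}$. Let $w_t(u)=2^{-\ell}$, where $\ell$ is the number of times before $t$ that are exceptional for $u$. The first $t$ rounds determine $w_{t+1}$.
\end{itemize}
Let $\mE$ be the event, determined by the first $T$ rounds, that all of the following hold.
\begin{enumerate}[(E1)]
\item The conclusion of Lemma~\ref{slack} holds.
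\item If $1\le t\le T$, $v\in U_t$ and $d_t(v)\ge L$, then $a_t(v)\ge d_t(v)/8$.
\item For all $v$ and $t<T$, the number of colors absent from $\mN[v]$ after round $t+1$ is within $(L\,|\mN[v]\cap U_t|)^{1/2}$ of its mean given the first $t$ rounds.
\item For every $t<T$ with $\Lambda_t\le L^b$, inequality~\eqref{conc_eq} holds for $w=\mathbf 1_S$ and for $w=w_{t+1}\mathbf 1_S$, whenever $S$ is one of the sets $V$, $\mN(v)$, $\mN[v]$, $S_i(v)$, where $v\in V$ and $i\le T$.
\end{enumerate}
These follow from Lemma~\ref{slack}, Lemma~\ref{basic}(c), McDiarmid's inequality and Lemma~\ref{conc}, respectively, so $\mE$ has overwhelming probability.

\begin{lemma}\label{tight}
Suppose that $\mE$ holds, that $1\le t\le T$, and that $\Lambda_j\le L^b$ for all $j<t$. If $v$ is tight at time $t$, then $d_t(v)=\Theta(M_t)$. If in addition $v\in U_t$, then $a_t(v)=\Theta(M_t)$ and $\pi_t(v)=\rho_t+O(1/L)$.
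\end{lemma}
\begin{proof}
By (E1) and the monotonicity of slack, $\zeta:=\zeta(v)=O(M_t/L^4)$. For $0\le j\le t$, let $m_j=|\mN[v]\cap U_j|$, and let $\Psi_j$ be the set of colors not held by a happy member of $\mN[v]$. Whether or not $v$ is happy,
\begin{equation}\label{psi}
|\Psi_j|=m_j+s_j(v)-1=m_j+O(M_j/L^4)\, .
\end{equation}
For the Frugal strategy, let $\Phi_j\subseteq\Psi_j$ be the set of colors absent from $\mN[v]$ after round $j$, with $\Phi_0=[k]$. For the Trial algorithm, let $\Phi_j=\Psi_j$. Put $f_j=|\Phi_j|$ and $x_j=f_j/m_j$. We prove by induction on $j\le t$ that
\begin{equation}\label{boot}
\tfrac12M_j\le m_j\le2M_j\, ,\quad\tfrac13\le x_j\le2\, ,\quad\text{and at most $M_j/L$ members of $\mN[v]\cap U_j$ are not regular.}
\end{equation}
For $j=0$ this follows from~\eqref{defect}, which gives $m_0=k-O(k/L^4)$ and $|S_0(v)|\le\zeta L$.

\emph{One round.} Assume~\eqref{boot} at time $j$. By~\eqref{defect}, a regular unhappy player $u$ has
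\begin{equation}\label{lists}
|\mA_j(u)\,\triangle\,\Phi_j|\le2\delta_v(u)+1=O(M_j/L)\, .
\end{equation}
Her choice is thus within total variation distance $O(1/L)$ of a uniform element of $\Phi_j$. We can therefore couple the choices of all of $\mN[v]\cap U_j$ with $m_j$ independent uniform elements of $\Phi_j$, so that the expected number of disagreements is $O(M_j/L)$. The expected number of distinct values among these uniform elements is $f_j(1-e^{-1/x_j})+O(1)$.

Now $\pi_j(u)$ is the expected fraction of $\mA_j(u)$ chosen by the unhappy neighbors of $u$. If $u$ is regular, the set of these neighbors differs from $\mN[v]\cap U_j$ in $O(M_j/L)$ players. Hence
\begin{equation}\label{regular}
\pi_j(u)=1-e^{-1/x_j}+O(1/L)\qquad\text{for every regular }u\in\mN[v]\cap U_j\, .
\end{equation}
If $j<t$, then (E4) yields
\begin{equation}\label{m_rec}
m_{j+1}=m_j\big(1-e^{-1/x_j}+O(1/L)\big)\, .
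\end{equation}
In the Frugal case, $\Phi_{j+1}$ is obtained from $\Psi_j$ by deleting the colors chosen by $\mN[v]\cap U_j$. So the coupling, \eqref{psi} and (E3) give $f_{j+1}=m_j-f_j(1-e^{-1/x_j})+O(M_j/L)$. In the Trial case $f_{j+1}$ is given by~\eqref{psi}. Dividing by~\eqref{m_rec}, we obtain in both cases
\begin{equation}\label{x_rec}
x_{j+1}=g(x_j)+O(1/L)\, .
\end{equation}

\emph{The induction.} Suppose that~\eqref{boot} holds at times $0,\ldots,j$, where $j<t$. The constants in \eqref{regular}--\eqref{x_rec} are the same at all these times. Since $|g'|\le0.6$ on $[1/3,2]$, we get $x_i=\xi_i+O(1/L)$ for $i\le j+1$. Then~\eqref{m_rec} gives $m_{j+1}=(1+O(T/L))M_{j+1}$. This proves the first two parts of~\eqref{boot} at time $j+1$.

For the third part, let $i\le j+1$ and $S=S_i(v)$. By~\eqref{defect}, $|S|\le k\zeta L/M_i$. The members of $S$ are regular at every time $h<i$, so~\eqref{regular} and (E4) give $|S\cap U_{h+1}|\le(\rho_h+O(1/L))|S\cap U_h|+R$. As $\rho_h\le1-e^{-2}$, iterating yields
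\[
|S\cap U_i|=O\big(|S|M_i/k+R\big)=O(\zeta L+R)=O(M_t/L^3)\, .
\]
There are $O(\sqrt L)$ values of $i$, and $U_{j+1}\subseteq U_i$ for each. So fewer than $M_{j+1}/L$ members of $\mN[v]\cap U_{j+1}$ are not regular, which completes the induction.

In particular $d_t(v)=\Theta(M_t)$ and $x_t=\xi_t+O(1/L)$. Since $\delta_v(v)\le\zeta$, the player $v$ is herself regular at time $t$. The remaining claims follow from~\eqref{lists} and~\eqref{regular}.
\end{proof}

We can now show that every player does essentially as well as in a clique, in all but $O(\log\log n)$ of the first $T$ rounds.

\begin{lemma}\label{first_step}
The constant $b$ can be chosen so that, on $\mE$, we have $\Lambda_t\le L^b$ for all $t\le T$, and
\begin{equation}\label{end}
\max_vd_T(v)\le L^{O(1)}\, ,\qquad|U_T|\le\frac n\Delta\,L^{O(1)}\, .
\end{equation}
\end{lemma}
\begin{proof}
We have $\Lambda_0<1$. Let $1\le t\le T$, and suppose that $\Lambda_j\le L^b$ for all $j<t$. Lemma~\ref{tight} for tight players, and Lemma~\ref{basic}(a) for the others, show that
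\begin{equation}\label{big_lists}
a_j(u)\ge M_j/L^4\ge L\qquad\text{for }1\le j\le t\text{ and }u\in U_j\, .
\end{equation}
Together with (E2), this gives $d_j(u)\le8a_j(u)$, and so $\pi_j(u)\le1-4^{-8}$. By (E4),
\begin{equation}\label{decay}
d_{j+1}(u)\le(1-4^{-9})\,d_j(u)+R\qquad\text{for }1\le j<t\text{ and }u\in V\, .
\end{equation}

Fix a player $u$. By Lemma~\ref{tight}, a time $1\le j<t$ at which she is tight is not exceptional for her. Let $i$ be the first time in this range at which she is not tight, if there is one. Then $d_i(u)=O(M_i)$: this is trivial for $i=1$, and otherwise follows from Lemma~\ref{tight} at time $i-1$. By~\eqref{decay} and $R=O(M_i/L^5)$, there is an absolute constant $C_1$ such that
\[
d_j(u)\le\frac{M_i}{2L^4}\le\frac{s_j(u)}2\qquad\text{whenever }i+C_1\log L\le j<t\, .
\]
If she is unhappy at such a time, then $\pi_j(u)\le1/2<\rho_j$ by Lemma~\ref{basic}. Thus only $O(\log L)$ times before $t$ are exceptional for $u$. In other words $w_t(u)\ge L^{-C_2}$, where $C_2$ does not depend on $b$.

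Since $\rho_j>1/2$, the definition of the weights gives $w_{j+1}(u)\pi_j(u)\le(\rho_j+L^{-1/2})w_j(u)$ for all $u\in U_j$. Let $S=V$ or $S=\mN(v)$, and put $W_j=\sum_{u\in S\cap U_j}w_j(u)$. By (E4), $W_{j+1}\le(\rho_j+2L^{-1/2})W_j+R$ for $j<t$. As $t=O(\sqrt L)$, it follows that
\begin{equation}\label{sets}
|S\cap U_t|\le L^{C_2}W_t=O\big(L^{C_2}(|S|M_t/k+R)\big)\, .
\end{equation}
In particular $d_t(v)=O(L^{C_2}M_t)$ for all $v$, and~\eqref{big_lists} gives $\Lambda_t=O(L^{C_2+4})$. The choice $b=C_2+5$ closes the induction. Finally, \eqref{end} follows from~\eqref{sets} with $t=T$, because $M_T=O(L^{b+7})$.
\end{proof}

We turn to the second step. The lemmas below hold for all $n$ and all $k\ge\Delta+1$, and from every configuration. The first says that a large set of players rarely stays entirely unhappy.

\begin{lemma}\label{large}
There is an absolute integer constant $q$ with the following property. Given the first $t$ rounds, every set $S\subseteq U_t$ of size $q$ satisfies $\Prb(S\subseteq U_{t+2})\le1/4$.
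\end{lemma}
\begin{proof}
Put $X_u=(d_t(u)+1)/a_{t+1}(u)$ for $u\in U_{t+1}$, and $X_u=0$ otherwise. Since $d_t(u)+1\le|\mP_t(u)|$, Lemma~\ref{basic}(c) gives
\[
\Exp(X_u^2)\le\kappa:=64+\max_{p\ge0}p^2e^{-p/32}\, .
\]
Let $Y=|S\setminus U_{t+2}|$, and let $\Exp'$ and $\mathrm{Var}'$ refer to conditioning on round $t+1$ as well. Lemma~\ref{basic}(b) gives $\Exp'(Y)\ge\sum_{u\in S}4^{-X_u}$. By convexity, and Markov's inequality for $\sum_{u\in S}X_u$, we have $\Exp'(Y)\ge4^{-8\sqrt\kappa}q$ with probability at least $7/8$.

For $y\in U_{t+1}$, let $N_y$ be the number of neighbors of $y$ in $S$ who share her color in round $t+2$. Let $Y_y$ count the members of $S\setminus\{y\}$ who then share their color with no neighbor other than $y$. This number does not depend on the choice of $y$, and $(Y-Y_y)^2\le\mathbf 1_S(y)+N_y^2$. A player $u\in U_{t+1}$ matches $y$ with probability at most $1/a_{t+1}(u)$, and two distinct players $u,u'$ both do so with probability at most $1/(a_{t+1}(u)a_{t+1}(y))$. Therefore
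\[
\Exp'(N_y^2)\le\sum_{u\in S\cap\mN(y)\cap U_{t+1}}\frac{1+X_y}{a_{t+1}(u)}\, ,
\]
and the Efron--Stein inequality yields
\[
\mathrm{Var}'(Y)\le q+\sum_{u\in S}\ \sum_{y\in\mN(u)\cap U_t}\frac{X_u(1+X_y)}{d_t(u)+1}\, .
\]
By the Cauchy--Schwarz inequality, the right side has mean at most $3\kappa q$. Chebyshev's inequality now gives $\Prb(Y=0)\le\frac18+3\kappa\,4^{16\sqrt\kappa}/q$, which is at most $1/4$ when $q$ is large enough.
\end{proof}

For small components we need an exact constant. We begin with a counting argument.

\begin{lemma}\label{switch}
Let each vertex of a graph on $m\ge2$ vertices choose a color independently and uniformly from its own list. Call an outcome \emph{bad} if every vertex has the same color as some neighbor.
\begin{enumerate}[(a)]
\item If some list has size $a$, then $\Prb(\text{bad})\le\frac1a\max\{1,\frac{m-1}2\}$.
\item If every list is larger than the degree of its vertex, then $\Prb(\text{bad})\le1/2$, and $\Prb(\text{bad})\le1/3$ when $m\ge4$.
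\end{enumerate}
\end{lemma}
\begin{proof}
Fix the colors of all vertices except $v$. If one of these vertices has no conflict with another one of them, then at most one color for $v$ makes the outcome bad. Otherwise they use at most $(m-1)/2$ colors, and in a bad outcome $v$ takes one of those. So at most $\max\{1,(m-1)/2\}$ colors for $v$ give a bad outcome, which proves (a).

For (b), map each pair $(x,v)$, with $x$ a bad outcome, to an outcome $x'$ by recoloring $v$ with a color of its list that no neighbor has. Let $Z$ be the set of vertices without a conflict in $x'$. It contains $v$, so $x'$ is not bad. We count the preimages of $x'$.

If $|Z|=1$, then $v$ is determined and the previous paragraph applies. If $|Z|\ge2$, then all of $Z\setminus\{v\}$ have the color $x_v$, which differs from $x'_v$. Thus $v$ determines $x$, and there are at most two candidates for $v$ when $|Z|=2$, and at most one when $|Z|\ge3$. Hence $x'$ has at most $r=\max\{2,(m-1)/2\}$ preimages, and $\Prb(\text{bad})\le r/(m+r)$. It remains to note that $r\le m$, and that $r\le m/2$ for $m\ge4$.
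\end{proof}

Frugal lists can be far smaller than the degrees. We compensate for this by using the option of keeping one's color.

\begin{lemma}\label{half}
Condition on the first $t\ge1$ rounds, and let $Q$ be the vertex set of a component of $G[U_t]$. With probability at least $1/2$, some member of $Q$ is happy after round $t+1$.
\end{lemma}
\begin{proof}
A member of $Q$ can only come into conflict with another member of $Q$. For the Trial algorithm, Lemma~\ref{switch}(b) applies to $G[Q]$. So consider the Frugal strategy, and write $a(v)=a_t(v)$.

Call two adjacent players \emph{rivals} if they have the same color after round $t$, and call the components of the rivalry graph on $Q$ \emph{clusters}. A player with $r\ge1$ rivals sees at most $\Delta-r+1$ colors, so her list has size at least $r+1$. A player \emph{stays} if she repeats her color, and she is a \emph{lone stayer} if she stays and none of her rivals does. A lone stayer becomes happy, because her color is not on the list of any other neighbor.

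For a union $W$ of clusters, let $\theta(W)$ be the probability that $W$ contains no lone stayer, and let
\[
\lambda=\lambda(W)=-\sum_{v\in W}\log\big(1-1/a(v)\big)\, .
\]
Then $\lambda$ is additive and $\theta$ is multiplicative over clusters. Nobody in $W$ stays with probability $e^{-\lambda}$, and exactly one player stays with probability $e^{-\lambda}\sum_{v\in W}1/(a(v)-1)\ge\lambda e^{-\lambda}$. For a second estimate, order $W$ by nondecreasing list size. Given that $v$ is the first player in this order to stay, each of her at most $a(v)-1$ later rivals stays independently with probability at most $1/a(v)$. She is therefore a lone stayer with probability at least $(1-1/a(v))^{a(v)-1}\ge1/e$. Hence
\[
1-\theta(W)\ge\max\big\{\lambda e^{-\lambda},\,(1-e^{-\lambda})/e\big\}\, .
\]
We deduce that
\begin{equation}\label{theta}
\theta(W)\le2^{-\lambda}\ \text{ if }\lambda\le\tfrac12\, ,\qquad\theta(W)\le0.7\ \text{ if }\lambda\ge\tfrac12\, .
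\end{equation}
Indeed, the first bound follows from $e^\lambda-(e/2)^\lambda\le\lambda$, whose left side is convex, vanishes at $0$, and is less than $0.49$ at $1/2$. For the second, $\lambda e^{-\lambda}\ge0.3$ on $[0.5,1.7]$, and $(1-e^{-1.7})/e>0.3$.

If some list has size at least $|Q|$, then Lemma~\ref{switch}(a) finishes the proof. So assume otherwise, which gives $\lambda(Q)>1$. If every cluster has $\lambda\le1/2$, then $\theta(Q)\le2^{-\lambda(Q)}<1/2$. We may thus fix a cluster $K$ with $\lambda(K)>1/2$. If $\lambda(Q\setminus K)\ge1/2$, then $\theta(Q)\le0.49$. If $K$ consists of two players with lists of size two, then $\theta(K)=1/2$. Assume that neither of these is the case.

Let $E_1$ be the event that $K$ contains a lone stayer. Let $E_2\supseteq E_1$ be the event that some member of $K$ chooses a color which none of her neighbors in $K$ chooses. By~\eqref{theta}, $\Prb(E_1)\ge0.3$. Adjacent members of $K$ are rivals, so the lists are larger than the degrees in the connected graph $G[K]$. It follows that $\Prb(E_2)\ge2/3$. For $|K|\ge4$ this is Lemma~\ref{switch}(b). For $|K|\le3$ some list has size at least three, and Lemma~\ref{switch}(a) applies.

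Reveal the choices in $K$ first. On $E_2\setminus E_1$, select a player who witnesses $E_2$. With probability at least $e^{-\lambda(Q\setminus K)}>0.6$, nobody in $Q\setminus K$ chooses her color, and then she is happy. The probability in the lemma is therefore at least
\[
\Prb(E_1)+0.6\,\big(\Prb(E_2)-\Prb(E_1)\big)\ge0.4\cdot0.3+0.6\cdot\tfrac23>\tfrac12\, .\qedhere
\]
\end{proof}

\begin{lemma}\label{tail}
Condition on the first $t\ge1$ rounds, and suppose that $d_t(v)\le D$ for all $v$, where $D\ge1$. For every integer $h\ge0$,
\[
\Prb(\tau>t+h)\le6\,|U_t|\,(qD)^q\,(h+1)^{q+1}\,2^{-h}\, .
\]
\end{lemma}
\begin{proof}
Fix $v\in U_t$. Let $Q_i$ be the vertex set of her component in $G[U_{t+i}]$, with $Q_i=\emptyset$ if she is happy. These sets decrease with $i$. Let $I$ be the first $i$ with $|Q_i|<q$.

If $I>i$, then some connected set of $q$ players containing $v$ lies in $U_{t+i}$. There are at most $(qD)^q$ such sets in $U_t$, so repeated use of Lemma~\ref{large} gives $\Prb(I>i)\le(qD)^q2^{1-i}$. Hence $\Prb(I=i)\le(qD)^q2^{2-i}$ for all $i\ge0$.

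By Lemma~\ref{half}, a nonempty component shrinks in each round with conditional probability at least $1/2$. Given $I=i\le h$, the probability that $Q_h\ne\emptyset$ is therefore at most the probability of fewer than $q$ heads in $h-i$ fair coin tosses. This is at most $(h+1)^q2^{i-h}$. Sum over $0\le i\le h$, add $\Prb(I>h)$, and sum over $v\in U_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) If $k\ge3\Delta$, then all slacks are at least $2\Delta$, and Lemma~\ref{basic} gives $\pi_t(v)\le1/2$ throughout. Hence $\Prb(\tau>h)\le n2^{-h}$, which suffices because $\log_2n\le t^*$.

Let $k<3\Delta$, and fix $b$ as in Lemma~\ref{first_step}. If $M_1\ge L^{b+7}$, take $T$ and $\mE$ as above. Otherwise $\Delta\le L^{O(1)}$, and we let $T=1$ and let $\mE$ be the sure event. In both cases $\mE$ has overwhelming probability and implies~\eqref{end}, and
\begin{equation}\label{T}
T=\gamma\log\Delta+O(\log\log n)\, .
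\end{equation}
For every history in $\mE$, Lemma~\ref{tail} bounds the conditional probability that $\tau>T+h$ by
\[
\frac n\Delta\,L^{O(1)}\,(h+1)^{q+1}\,2^{-h}\, .
\]
Let $h_0=\lceil\log_2(n/\Delta)+C_3\log\log n\rceil$, with $C_3$ a large constant. The bound is at most $1/L$ for $h=h_0$, and each further unit increase of $h$ multiplies it by at most $2/3$. This proves the probability estimate, and shows that $\Exp(\tau\mid\mE)\le T+h_0+1$. For histories outside $\mE$, Lemma~\ref{tail} with $D=n$ shows that the conditional mean of $\tau$ is $O(\log n)$. Their contribution to $\Exp(\tau)$ is thus $o(1)$.

(ii) Consider one of the $N=\lfloor n/k\rfloor$ cliques, at a time $t\ge0$ when it contains an unhappy player. It then contains two, say $u$ and $v$. Given the next colors of its other $k-2$ members, at most two of the $a_t(u)a_t(v)\ge4$ equally likely choices of $u$ and $v$ color it properly. So the clique still contains an unhappy player $h$ rounds later with probability at least $2^{-h}$. Different cliques evolve independently. Hence, given any history after which every clique meets $U_t$,
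\begin{equation}\label{lower}
\Prb(\tau\le t+h)\le(1-2^{-h})^N\, .
\end{equation}
Take $h=\max\{0,\lfloor\log_2(N/\log n)\rfloor\}$. Then the right side is at most $1/n$, and $h\ge\log_2(n/\Delta)-O(\log\log n)$.

If $M_1<L^{b+7}$, then $\gamma\log\Delta=O(\log\log n)$, and we apply~\eqref{lower} with $t=0$. Otherwise, note that the happy members of a clique have distinct colors, so every member has slack $1$ at all times and is tight at time $T$. By Lemmas~\ref{tight} and~\ref{first_step}, on $\mE$ every clique meets $U_T$, and we apply~\eqref{lower} with $t=T$. In view of~\eqref{T}, in both cases $\tau\ge t^*-O(\log\log n)$ with probability at least $1-2/n$. Since $t^*=O(\log n)$, the bound on $\Exp(\tau)$ follows as well.
\end{proof}

\end{document}
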